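\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath,enumerate}

\newcommand{\e}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\Cr}{\mathcal{C}}
\newcommand{\Sr}{\mathcal{D}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assm}{Assumption}[section]
\newtheorem{rem}{Remark}[section]

\title{Explicit boundary equations for discretionary stopping problems driven by several independent It\^o diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Johnson solved six elementary stopping problems for a one-dimensional It\^o diffusion by integrating $\Lop g$, the discounted generator applied to the payoff, against the two fundamental solutions of an ODE. We extend this theorem to any number of independent, non-degenerate, non-explosive diffusions with measurable coefficients. The discount rate is a sum of uniformly positive functions of the separate factors, and the payoff is a difference of continuous potentials. Under an integrability condition, a continuation region that is bounded on one side in each coordinate satisfies equations whose kernels are products of one-dimensional fundamental solutions. We give a necessary and sufficient condition for a solution of these equations to be optimal. If $\Lop g$ is a function, non-zero almost everywhere, and the data are suitably monotone in each coordinate, the equations single out the stopping region among the monotone sets on which $\Lop g\le0$. Without the boundedness, a Green kernel equation on one arbitrarily small ball does the same. An example shows that, for two or more factors, the sign of $\Lop g$ alone cannot guarantee optimality. The proofs rest on a unique continuation theorem for sums of one-dimensional generators with measurable coefficients.
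\\\\
{\em Keywords\/}: Optimal stopping, Multi-factor real options, Free boundary equations, Unique continuation
\\\\
{\em 2020 Mathematics Subject Classifications\/}: 60G40 (60J45, 60J60, 35B60, 91G50)
\end{abstract}

\section{Introduction}\label{sec:intro}

The decision to start or to abandon a project usually depends on several uncertain quantities at once, such as the prices of its products, the cost of fuel and the level of demand. Explicit results on the timing of such decisions, on the other hand, mostly concern a single quantity.

We model $d\ge1$ factors by independent It\^o diffusions
\begin{equation}\label{SDE}
dX^i_t=b_i(X^i_t)\,dt+\sigma_i(X^i_t)\,dW^i_t,\qquad X^i_0=x_i\in\CI_i=\,]\alpha_i,\beta_i[,
\end{equation}
and write $X=(X^1,\dots,X^d)$ and $\CI=\CI_1\times\dots\times\CI_d$. The decision maker chooses a stopping time $\tau$ and is rewarded with
\begin{equation}\label{crit}
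\e_x\big[e^{-\Lambda_\tau}g(X_\tau)\ind_{\{\tau<\infty\}}\big],\qquad
\Lambda_t=\int_0^t r(X_s)\,ds,\qquad r(x)=\sum_{i=1}^d r_i(x_i).
\end{equation}
The data are subject to Assumptions \ref{A1}--\ref{A3} below. The functions $b_i$, $\sigma_i$ and $r_i$ need not be continuous, so that a factor may change its dynamics, or its contribution to the risk of default, at a threshold. The payoff $g$ need not be smooth.

For $d=1$, Johnson \cite[Theorem 4.1]{J} distinguishes six cases by the sign of a measure $\mu$, which is the discounted generator applied to $g$ and weighted by the speed density. He locates the continuation region $\Cr$ by means of the decreasing and increasing fundamental solutions $\phi$ and $\psi$. In the hardest case, that of a straddle, he shows under a non-atomicity and a crossing condition that $\Cr$ is the unique interval with
\begin{equation}\label{oneD}
\int_\Cr\phi\,d\mu=\int_\Cr\psi\,d\mu=0 .
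\end{equation}
The one-factor problem is by now thoroughly understood. We refer to Salminen \cite{Sal}, Dayanik and Karatzas \cite{DK} and Dayanik \cite{Day} for methods based on excessive functions, and to Lamberton and Zervos \cite{LZ} for variational inequalities. Crocce and Mordecki \cite{CM} turn equations of the form (\ref{oneD}) into an algorithm for any finite number of sign changes.

For several factors, the established method is to evaluate a Green kernel representation of the value function on the unknown boundary, and to prove uniqueness by the argument of Peskir \cite{Pes}. Christensen and Salminen \cite{CS} and Dammann and Ferrari \cite{DF} do this for geometric Brownian motions. De Angelis, Federico and Ferrari \cite{DFF} treat two independent diffusions with Lipschitz drifts and H\"older volatilities. These equations involve the transition densities, and the points at which they are imposed move with the unknown set.

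The closest earlier work is that of Christensen, Crocce, Mordecki and Salminen \cite{CCMS}, who found a counterpart of (\ref{oneD}) for $d$-dimensional Brownian motion, with exponential kernels. For a constant discount rate, a $C^2$ payoff, a bounded continuation region and a connected stopping region, they prove that it is equivalent to the Green kernel equation. They point out that unbounded regions need further ideas \cite[Remark 3.9]{CCMS}. Christensen and Fischer \cite{CF} give a finite horizon version, again for Brownian motion. The proof in \cite{CCMS} uses Helgason's support theorem and the analyticity of Brownian potentials, and neither is available for (\ref{SDE}).

Our contribution is to extend Johnson's theorem to every $d$ while keeping his assumptions on each factor. Let $\psi_{i,\lambda}$ be the increasing fundamental solution for $X^i$ and the discount rate $r_i+\lambda$. If $\Cr$ is bounded above in each coordinate, $\mu$ does not charge its boundary and the integrals converge, then (\ref{oneD}) becomes
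\begin{equation}\label{manyD}
\int_\Cr\ \prod_{i=1}^d\psi_{i,\lambda_i}(y_i)\ \mu(dy)=0
\quad\text{for all small $\lambda$ with }\lambda_1+\dots+\lambda_d=0 .
\end{equation}
Only ODEs have to be solved to write these equations down. Product kernels of this kind are familiar from Martin boundary theory \cite{Mol}; the issue is whether they determine $\Cr$. Theorem \ref{T1} says exactly when a solution of the equations is optimal. Theorem \ref{T2} gives conditions on the data, namely multi-factor versions of the call, put and symmetric straddle cases, under which the stopping region is the only monotone solution. When $\Cr$ is not bounded in the required way, as for a symmetric butterfly, it shows that the Green kernel equation on one small ball is enough. Theorem \ref{T3} specialises the theory to Johnson's six cases, without his side conditions.

There are two main new ingredients. The first is an identity for hitting times, which shows that (\ref{manyD}) makes a potential vanish on an orthant. The second is a unique continuation theorem, which carries this information up to the free boundary. It relies on the separation of variables, since for $d\ge3$ unique continuation can fail for elliptic operators with H\"older coefficients \cite{Pl}.

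Section \ref{problem} sets out the problem and our assumptions, and Section \ref{implications} derives the properties of potentials that we need. Section \ref{soln} contains the main results. Section \ref{ex} applies them to investment problems and shows that a sign condition is insufficient when $d\ge2$. Unique continuation is proved in the Appendix.

\section{Problem formulation and standing assumptions}\label{problem}

Each factor satisfies the conditions used in \cite{J}.

\begin{assm}\label{A1}
The functions $b_i$ and $\sigma_i$ are Borel, $\sigma_i^2$ is strictly positive and locally bounded, and $(1+|b_i|)/\sigma_i^2$ is locally integrable on $\CI_i$. The solutions of (\ref{SDE}) do not explode and are independent.
\end{assm}

\begin{assm}\label{A2}
The functions $r_i$ are Borel, $r_i\ge r_0$ for a constant $r_0>0$, and $r_i/\sigma_i^2$ is locally integrable on $\CI_i$.
\end{assm}

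We allow stopping times of any filtration that satisfies the usual conditions and relative to which $X$ is strong Markov with its own transition function. Put
\[
P_\tau k(x)=\e_x\big[e^{-\Lambda_\tau}k(X_\tau)\ind_{\{\tau<\infty\}}\big],\qquad v(x)=\sup_\tau P_\tau g(x).
\]
The stopping region is $\Sr=\{v=g\}$ and the continuation region is $\Cr=\CI\setminus\Sr$. Closures $\overline E$, interiors $E^\circ$ and boundaries are taken in $\CI$, and $\tau_E=\inf\{t\ge0\mid X_t\in E\}$.

The scale density, speed measure and discounted generator of $X^i$ are
\begin{gather*}
s_i'(x)=\exp\Big(-\int^x\frac{2b_i}{\sigma_i^2}\Big),\qquad m_i(dx)=m_i'(x)\,dx=\frac{2\,dx}{\sigma_i^2(x)s_i'(x)},\\
\Lop_ia=\tfrac12\sigma_i^2a''+b_ia'-r_ia=\frac1{m_i'}\Big(\frac{a'}{s_i'}\Big)'-r_ia .
\end{gather*}
We write $m=m_1\otimes\dots\otimes m_d$ and $\Lop=\Lop_1+\dots+\Lop_d$, and we define $\Lambda^i$ and $P^i_t$ from $X^i$ and $r_i$ alone.

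The following facts are classical \cite{IM,BS}. The semigroup $P_t^i$ has a symmetric, continuous, strictly positive density $p_i(t,x,y)$ with respect to $m_i$. So does the semigroup killed on leaving an open subinterval. For $\lambda>-r_0$, the equation $\Lop_ih=\lambda h$ has positive solutions $\psi_{i,\lambda}$ and $\phi_{i,\lambda}$, increasing and decreasing respectively, such that
\begin{equation}\label{hit}
\e_y\big[e^{-\Lambda^i_{\tau}-\lambda\tau}\ind_{\{\tau<\infty\}}\big]=
\begin{cases}\psi_{i,\lambda}(y)/\psi_{i,\lambda}(z),&y\le z,\\ \phi_{i,\lambda}(y)/\phi_{i,\lambda}(z),&y\ge z,\end{cases}
\end{equation}
where $\tau$ is the time at which $X^i$ hits $z$. If their Wronskian is normalised to be $s_i'$, then
\begin{equation}\label{green1}
G_{i,\lambda}(x,y):=\int_0^\infty e^{-\lambda t}p_i(t,x,y)\,dt=\psi_{i,\lambda}(x\wedge y)\,\phi_{i,\lambda}(x\vee y).
\end{equation}

The Green kernel of $X$, and the potential of a measure $\pi$, are
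\[
G(x,y)=\int_0^\infty\prod_{i=1}^dp_i(t,x_i,y_i)\,dt,\qquad G\pi(x)=\int G(x,y)\,\pi(dy).
\]
The kernel is symmetric. By Fatou's lemma, it and the potentials of positive measures are lower semicontinuous. Let $\M$ be the set of signed Radon measures $\pi=\pi^+-\pi^-$ on $\CI$ for which $G|\pi|$ is finite and continuous. If $\pi\in\M$ and $|\pi'|\le|\pi|$, then $\pi'\in\M$, because $G|\pi'|$ and $G(|\pi|-|\pi'|)$ are lower semicontinuous and have a continuous sum. Hence $\M$ is a vector space and its members have continuous potentials.

\begin{assm}\label{A3}
There is a measure $\mu\in\M$ such that $g=-G\mu$.
\end{assm}

The measure $\mu$ plays the part of $(\Lop g)\,m$. For $d=1$, a payoff that satisfies \cite[Assumption 2.4]{J} has this form with $\mu(dx)=m'(x)\Lop g(dx)$; see \cite{JZ} and \cite[Section 3]{J}. In that case the $(\phi,\psi)$-integrability required there says that $G|\mu|$ is finite, and continuity follows from (\ref{green1}). For any $d$ we have $G(rm)=1$, so $fm\in\M$ whenever $f/r$ is bounded and Borel.

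A \emph{corner} is a vector of signs $\kappa\in\{+,-\}^d$. Given a corner, a point $z\in\CI$ and $\varepsilon\in\,]0,r_0]$, we define
\begin{gather*}
Q_z=\{y\in\CI\mid \kappa_iy_i\le\kappa_iz_i\text{ for all }i\},\qquad
h_\lambda(y)=\prod_{\kappa_i=+}\psi_{i,\lambda_i}(y_i)\prod_{\kappa_i=-}\phi_{i,\lambda_i}(y_i),\\
N=\{\lambda\in\R^d\mid\lambda_1+\dots+\lambda_d=0,\ \max_i|\lambda_i|<\varepsilon\}.
\end{gather*}

\begin{defn}
A measure $\pi$ is \emph{$\kappa$-integrable} if, for some $\varepsilon$, we have $\int_{Q_z}h_\lambda\,d|\pi|<\infty$ for all $z\in\CI$ and $\lambda\in N$. The set $N$ then refers to any such $\varepsilon$, however small.
\end{defn}

For $d=1$ we have $N=\{0\}$, and every $\pi\in\M$ is integrable at both corners. In general, $fm$ is $\kappa$-integrable if $f$ is bounded on each $Q_z$. This follows from (\ref{green1}) and the bound $G_{i,\lambda}m_i\le1/(r_0+\lambda)$.

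\section{Consequences of the formulation}\label{implications}

Assumptions \ref{A1}--\ref{A3} are in force from now on. The first three results are versions of known facts of potential theory. We prove them because our coefficients are only measurable. The first is a form of Hunt's balayage formula \cite[Section VI.1]{BG}.

\begin{lem}\label{L:bal}
Let $\pi\in\M$ and let $\tau$ be a stopping time.
\begin{enumerate}[(i)]
\item If $\pi\ge0$, then $P_\tau G\pi\le G\pi$. Equality holds if $\pi$ is carried by a closed set $F$ and $\tau\le\tau_F$.
\item If $\pi\ge0$ on an open set $O$ and $\tau\le\tau_{\CI\setminus O}$, then $P_\tau G\pi\le G\pi$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\pi\ge0$. Since $P_tG(\cdot,y)\le G(\cdot,y)$, the process $e^{-\Lambda_t}G\pi(X_t)$ is a continuous positive supermartingale, which gives the inequality. For the equality we may assume, by countable additivity, that $\pi$ has compact support $K\subset F$.

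Fix $x$ and a relatively compact open set $V\supset K$, and put $k(y)=P_{\tau_V}G(\cdot,y)(x)$. Since $X$ spends no time in $V$ before $\tau_V$, the strong Markov property gives $k=G(x,\cdot)$ a.e.\ on $V$. By symmetry, $P_tk\le k$. Lower semicontinuity and Fatou's lemma therefore give, for every $y\in V$,
\[
k(y)\ge\liminf_{t\downarrow0}P_t\big(\ind_VG(x,\cdot)\big)(y)\ge G(x,y).
\]
Thus $P_{\tau_V}G\pi\ge G\pi$. As $V$ shrinks to $K$, the times $\tau_V$ increase to $\tau_K$. Since $G\pi$ is continuous and $r\ge r_0$, bounded convergence gives $P_{\tau_K}G\pi\ge G\pi$. Finally, $\tau\le\tau_K$ implies $P_\tau G\pi\ge P_{\tau_K}G\pi$. This proves (i), and (ii) follows by applying (i) to $\pi^+$ and to $\pi^-$.
\end{proof}

We next record a product formula. Suppose that $\lambda_i>-r_0$ and $\sum_i\lambda_i=0$. Let $k_i\in L^1(m_i)$ have compact support, and put $a_i=G_{i,\lambda_i}(k_im_i)$. Then
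\begin{equation}\label{prod}
\prod_{i}a_i(x_i)=G(km)(x),\qquad\text{where}\quad k(y)=\sum_ik_i(y_i)\prod_{j\ne i}a_j(y_j).
\end{equation}
Indeed, by multilinearity we may take $k_i\ge0$. The functions
\[
F_i(t)=e^{-\lambda_it}P^i_ta_i(x_i)=\int_t^\infty e^{-\lambda_is}P^i_sk_i(x_i)\,ds
\]
decrease from $a_i(x_i)$ to $0$, and $(\prod_iF_i)'(t)=-P_tk(x)$ a.e.\ because the $\lambda_i$ sum to zero. Integration in $t$ gives (\ref{prod}).

For a relatively compact open interval $J\subset\CI_i$, let $\T_i(J)$ be the set of $C^1$ functions $a$ with compact support in $J$ such that $a'$ is absolutely continuous and $\Lop_ia\in L^2(m_i)$.

\begin{lem}\label{L:test}
\begin{enumerate}[(i)]
\item $\T_i(J)$ is dense in $C_0(J)$, and hence in $L^2(J,m_i)$.
\item If $\pi\in\M$ and $a=a_1\otimes\dots\otimes a_d$ with $a_i\in\T_i(J_i)$, then $\int G\pi\,\Lop a\,dm=-\int a\,d\pi$.
\item If $\pi\in\M$ and $G\pi=0$ on an open set $O$, then $|\pi|(O)=0$.
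\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $\gamma$ be a finite signed measure on $J$ that annihilates $\T_i(J)$, and put $w=G_{i,0}\gamma$. If $k\in C_c(J)$ is orthogonal to $\phi_{i,0}$ and $\psi_{i,0}$ in $L^2(J,m_i)$, then $G_{i,0}(km_i)\in\T_i(J)$ by (\ref{green1}), so $\int kw\,dm_i=0$. Hence $w$ is a linear combination of $\phi_{i,0}$ and $\psi_{i,0}$ on $J$. But (\ref{green1}) gives $d(w'/s_i')=r_iw\,dm_i-d\gamma$, and so $\gamma=0$.

(ii) Integration by parts in (\ref{green1}) gives $a_i=-G_{i,0}((\Lop_ia_i)m_i)$. Thus $a=-G((\Lop a)m)$ by (\ref{prod}) with $\lambda=0$. Fubini's theorem applies because $G|\pi|$ is bounded on the support of $a$.

(iii) By (ii), $\pi$ annihilates every such $a$ that is supported in $O$. Now apply (i) on boxes with compact closure in $O$.
\end{proof}

The bound $\nu^*\le\mu^-$ in the next result is an inequality of the Lewy--Stampacchia and Mokobodzki type; see \cite{JN} for a probabilistic account.

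\begin{prop}\label{P:exist}
There is a unique measure $\nu^*$ with $0\le\nu^*\le\mu^-$ and $v=G\nu^*$. It is carried by the closed set $\Sr$, and $\tau_\Sr$ is optimal. On $\Sr^\circ$ we have $\mu^+=0$ and $\nu^*=\mu^-$.
\end{prop}

\begin{proof}
Let $\pi_0$ be a finite measure equivalent to $\mu^-$. The set $\Theta=\{\theta\in L^2(\pi_0)\mid0\le\theta\le1\}$ is convex, and it is compact and metrisable in the weak topology. Put $w_\theta=G(\mu+\theta\mu^-)$. If $\theta_n\to\theta$ weakly, then $w_{\theta_n}\to w_\theta$ pointwise, since $G(x,\cdot)\in L^1(\mu^-)$. Let $\Gamma(\theta)$ be the set of $\theta'\in\Theta$ with
\[
\int\big[\theta'\,(w_\theta^+\wedge1)+(1-\theta')\,(w_\theta^-\wedge1)\big]\,d\pi_0=0 .
\]
This set is non-empty and convex. The graph of $\Gamma$ is closed, because $w_{\theta_n}^\pm\wedge1$ converge strongly in $L^2(\pi_0)$. A correspondence with these properties on a compact convex subset of a locally convex space has a fixed point \cite{Gl}. Take $\theta\in\Gamma(\theta)$, and put $w=w_\theta$ and $\nu^*=\theta\mu^-$.

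On the open set $O=\{w<0\}$ we have $\theta=1$, so $\mu+\nu^*\ge0$ there. Lemma \ref{L:bal}(ii) gives $w\ge P_{\tau_{\CI\setminus O}}w=0$ on $O$. Hence $O$ is empty, that is, $G\nu^*\ge g$. Also, $\nu^*$ is carried by $F=\{w=0\}$. By Lemma \ref{L:bal}(i),
\[
P_\tau g\le P_\tau G\nu^*\le G\nu^*,
\]
with equalities for $\tau=\tau_F$. Therefore $v=G\nu^*$ and $F=\Sr$. Lemma \ref{L:test}(iii) shows that $\nu^*$ is unique and that $\mu+\nu^*=0$ on $\Sr^\circ$. The last assertion follows because $\mu^+$ and $\mu^-$ are mutually singular.
\end{proof}

We now come to the two new ingredients. The first is proved in the Appendix.

\begin{prop}[Unique continuation]\label{P:ucp}
Let $O\subset\CI$ be open and connected, and let $\pi\in\M$ satisfy $|\pi|(O)=0$. If $G\pi$ vanishes on a non-empty open subset of $O$, then it vanishes on $O$.
\end{prop}

\begin{prop}\label{P:corner}
Let $\pi\in\M$ be $\kappa$-integrable and carried by $Q_z$. Then $G\pi=0$ on $\CI\setminus Q_z$ if and only if $\int h_\lambda\,d\pi=0$ for all $\lambda\in N$.
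\end{prop}

\begin{proof}
After reflecting coordinates we may take $\kappa=(+,\dots,+)$.

Suppose that $G\pi=0$ outside $Q_z$, and let $\lambda\in N$. In (\ref{prod}), choose non-zero $k_i\ge0$ supported in $]z_i,\beta_i[$. Then $k\ge0$ and $k=0$ on $Q_z$. By (\ref{green1}), $G(km)=c\,h_\lambda$ on $Q_z$ for some $c>0$. Hence
\[
c\int h_\lambda\,d\pi^+=\int k\,G\pi^+\,dm=\int k\,G\pi^-\,dm=c\int h_\lambda\,d\pi^- .
\]

Conversely, suppose that the integrals vanish. Let $T_i$ be the time at which $X^i$ hits $z_i$. For $y\in Q_z$ define measures on $[0,\infty[^d$ by
\[
\gamma(y,ds)=\prod_i\e_{y_i}\big[e^{-\Lambda^i_{T_i}};\,T_i\in ds_i\big],\qquad M(ds)=\int\gamma(y,ds)\,\pi(dy).
\]
By (\ref{hit}), $M$ is a finite signed measure and
\[
\int e^{-\lambda\cdot s}\,M(ds)=\frac1{h_\lambda(z)}\int h_\lambda\,d\pi=0,\qquad\lambda\in N,
\]
with absolute convergence. On $N$ we have $\lambda\cdot s=\sum_{i<d}\lambda_i(s_i-s_d)$. So the image of $M$ under $s\mapsto(s_i-s_d)_{i<d}$ has a two-sided Laplace transform that vanishes near the origin of $\R^{d-1}$, and this image is therefore zero. (For $d=1$, the statement is that $M$ has total mass zero.) In other words, $M$ annihilates every bounded Borel function that is invariant under the shifts $s\mapsto s+(t,\dots,t)$.

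Take $\chi_i\in C_c(]z_i,\beta_i[)$ and $\chi=\chi_1\otimes\dots\otimes\chi_d$, and put $e_i(t)=P^i_t\chi_i(z_i)\ind_{\{t>0\}}$. Started from $y_i\le z_i$, the factor $X^i$ must pass through $z_i$ to reach the support of $\chi_i$. The strong Markov property of each factor thus gives, for $y\in Q_z$,
\[
G(\chi m)(y)=\int E(s)\,\gamma(y,ds),\qquad E(s)=\int_\R\prod_ie_i(t-s_i)\,dt .
\]
The function $E$ is bounded and invariant under these shifts. Consequently $\int\chi\,G\pi\,dm=\int E\,dM=0$, and $G\pi$ vanishes on the orthant $\{x\mid x_i>z_i\text{ for all }i\}$. The open set $\CI\setminus Q_z$ is connected, so Proposition \ref{P:ucp} completes the proof.
\end{proof}

\section{The solution to the elementary problems with several factors}\label{soln}

We first describe the sets among which the stopping region is sought, and the equations that we impose on them.

\begin{defn}\label{D:sol}
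A \emph{candidate} is a pair $(O,\nu)$, where $O$ is open, $\mu^+(O)=0$ and $\ind_O\,\mu^-\le\nu\le\ind_{\overline O}\,\mu^-$. Put $\eta=\mu+\nu$. The candidate is a \emph{solution} if each connected component $V$ of $O$ satisfies one of the following conditions.
\begin{enumerate}[(E1)]
\item $V\supset\CI\setminus Q_z$ for some $z$ and some corner $\kappa$ for which $\mu$ is $\kappa$-integrable, and $\int h_\lambda\,d\eta=0$ for all $\lambda\in N$.
\item $G\eta=0$ on some open ball contained in $V$.
\end{enumerate}
\end{defn}

If $|\mu|(\partial O)=0$, then $\eta$ is just the restriction of $\mu$ to $\CI\setminus O$, and (E1) takes the form (\ref{manyD}). The freedom in $\nu$ allows a kink of $g$ on the boundary to be shared between the two regions.

The first two cases of \cite{J} need no change when $d\ge2$.

\medskip\noindent
CASE I: $\mu\ge0$. Here $\nu^*=0$ and $v=0$, and it is optimal never to stop.

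\noindent
CASE II: $\mu\le0$. Here $v=g$ by Lemma \ref{L:bal}(i), and it is optimal to stop at once.

\medskip
The other four cases become types that can be assigned to each coordinate separately. A type is specified by a function $\rho_i$ on $\CI_i$.

\medskip\noindent
\begin{tabular}{@{}ll@{\qquad}ll}
TYPE III (call): & $\rho_i(x)=x$, & TYPE IV (put): & $\rho_i(x)=-x$,\\
TYPE V (butterfly): & $\rho_i(x)=-|x|$, & TYPE VI (straddle): & $\rho_i(x)=|x|$.
\end{tabular}

\medskip\noindent
Types V and VI are permitted only for a symmetric factor, meaning that $\CI_i=-\CI_i$, $b_i$ is odd and $\sigma_i^2$ is even. Write $x\preceq x'$ if $\rho_i(x_i)\le\rho_i(x_i')$ for all $i$, and $x\prec x'$ if all these inequalities are strict. A set $E$ is an \emph{upper set} if $x\in E$ and $x\preceq x'$ imply $x'\in E$.

\begin{defn}
The problem is \emph{ordered} if $\mu=fm$ for a Borel function $f$, and types have been assigned so that
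\[
x\preceq x'\quad\Longrightarrow\quad f(x)\ge f(x')\ \text{ and }\ r(x)\le r(x').
\]
We then denote by $\U$ the family of non-empty open upper sets on which $f\le0$ a.e.
\end{defn}

Our first theorem makes no assumption on the shape of the data.

\begin{thrm}\label{T1}
Suppose that Assumptions \ref{A1}--\ref{A3} hold, with $d\ge1$.
\begin{enumerate}[(a)]
\item If $\Cr\subset Q_z$ and $\mu$ is $\kappa$-integrable, then $\int h_\lambda\,d(\mu+\nu^*)=0$ for all $\lambda\in N$. Whether or not $\Cr$ is bounded in this way, $(\Sr^\circ,\nu^*)$ is a solution provided that $\nu^*$ is carried by $\overline{\Sr^\circ}$.
\item Let $(O,\nu)$ be a solution, and let $U$ be the union of the components of $\Sr^\circ$ that meet $O$. Then $G\nu$ is the expected payoff of $\tau_{\overline O}$, and the following are equivalent:
\[
(1)\ G\nu=v,\qquad(2)\ G\nu\ge g,\qquad(3)\ \nu^*\text{ is carried by }\overline U .
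\]
When they hold, $\nu=\nu^*$, $\overline O\subset\Sr$ and $\mu^-(\Sr^\circ\setminus\overline O)=0$.
\item Suppose that $\Sr^\circ$ is connected and dense in $\Sr$, and that $\mu^-$ charges every non-empty open subset of $\Sr^\circ$. Then every solution for which $O$ meets $\Sr$ has $\overline O=\Sr$ and $G\nu=v$.
\end{enumerate}
\end{thrm}

In (c), $O$ automatically meets $\Sr$ if $\Cr$ and $\CI\setminus O$ lie in sets $Q_z$ belonging to the same corner. For ordered problems no hypothesis on the shape of $\Sr$ is needed.

\begin{thrm}\label{T2}
Suppose that Assumptions \ref{A1}--\ref{A3} hold, that the problem is ordered, that $f\ne0$ a.e.\ and that $g(x)>0$ for some $x$. Then $\Sr^\circ\in\U$ and $v=-G(\ind_\Sr fm)$. Moreover:
\begin{enumerate}[(a)]
\item Let $O\in\U$ and let $B\subset O$ be any open ball. Then
\begin{equation}\label{ball}
\int_{\CI\setminus O}G(x,y)f(y)\,m(dy)=0\quad\text{for all }x\in B
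\end{equation}
if and only if $\overline O=\overline{\Sr^\circ}$. In this case $\tau_{\overline O}$ is optimal.
\item Suppose that no coordinate has type V. Put $\kappa_i=-$ for type IV and $\kappa_i=+$ otherwise, and suppose that $\mu$ is $\kappa$-integrable. Let $O\in\U$ satisfy $\CI\setminus O\subset Q_z$ for some $z$. Then
\begin{equation}\label{q}
q(\lambda;O):=\int_{\CI\setminus O}h_\lambda f\,dm=0\quad\text{for all }\lambda\in N
\end{equation}
if and only if $\overline O=\Sr$. In particular, (\ref{q}) has a solution of this kind exactly when $\Cr\subset Q_z$ for some $z$.
\item Suppose that $f(x)\le f_i(x_i)$ for all $x$ and $i$, where $G_{i,0}(|f_i|m_i)$ is finite. Let $\Cr_i$ be the continuation region of the one-factor problem for $X^i$ with measure $f_im_i$ and discount rate $r_i+\sum_{j\ne i}\inf r_j$. Then $\Cr\subset\Cr_1\times\dots\times\Cr_d$.
\end{enumerate}
\end{thrm}

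Part (c) allows the boundedness in (b) to be checked on one-factor problems.

For $d=1$, neither monotonicity nor symmetry is required. We say that $\mu$ is positive (negative) on an interval, possibly a single point, if its restriction has that sign and charges every non-empty relatively open subset. We read Johnson's Cases I--VI as the partitions of $\CI$ into consecutive intervals with the signs
\[
(+),\quad(-),\quad(+,-),\quad(-,+),\quad(+,-,+),\quad(-,+,-).
\]
With $\phi=\phi_{1,0}$ and $\psi=\psi_{1,0}$, consider the conditions
\begin{align}
\int_{]\alpha,x]}\psi\,d\mu\le0&\le\int_{]\alpha,x[}\psi\,d\mu,\label{xpsi}\\
\int_{[x,\beta[}\phi\,d\mu\le0&\le\int_{]x,\beta[}\phi\,d\mu.\label{xphi}
\end{align}

\begin{thrm}\label{T3}
Suppose that Assumptions \ref{A1}--\ref{A3} hold and that $d=1$. On each component of $\Cr$ we have $v=A\phi+B\psi$, where $A=0$ if the component extends to $\alpha$, $B=0$ if it extends to $\beta$, and $v=g$ at its end points in $\CI$.

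\smallskip\noindent
\textbf{Cases I and II.} We have $\Cr=\CI$ and $\Cr=\emptyset$, respectively.

\smallskip\noindent
\textbf{Cases III, IV and V.} If $g\le0$, then $v=0$. Otherwise $\Sr$ is $[x_\psi,\beta[$, $]\alpha,x_\phi]$ and $[x_\psi,x_\phi]$, respectively, where $x_\psi$ and $x_\phi$ are the unique solutions of (\ref{xpsi}) and (\ref{xphi}) in the negative interval.

\smallskip\noindent
\textbf{Case VI.} Let $E_l$ and $E_r$ be the left and right negative intervals. Then $\Cr=\,]\underline x,\overline x[$, and
\begin{equation}\label{cross}
\overline x<\beta\iff\lim_{x\uparrow\beta}\frac{g}{\phi}(x)>\sup_{E_l}\frac{g^+}{\phi},\qquad
\underline x>\alpha\iff\lim_{x\downarrow\alpha}\frac{g}{\psi}(x)>\sup_{E_r}\frac{g^+}{\psi}.
\end{equation}
If both inequalities hold, then $(\underline x,\overline x)$ is the unique pair in $E_l\times E_r$ for which there are $\theta_l,\theta_r\in[0,1]$ with
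\begin{equation}\label{two}
\int_{]\underline x,\overline x[}h\,d\mu+\theta_lh(\underline x)\mu(\{\underline x\})+\theta_rh(\overline x)\mu(\{\overline x\})=0\quad\text{for }h=\phi,\psi .
\end{equation}
If only one holds, the end point in $\CI$ is the unique solution of (\ref{xpsi}) in $E_r$, or of (\ref{xphi}) in $E_l$, as appropriate.
\end{thrm}

\begin{proof}[Proof of Theorem \ref{T1}]
(a) By Proposition \ref{P:exist}, the measure $\mu+\nu^*$ vanishes on $\Sr^\circ$, its total variation is at most $|\mu|$, and its potential $v-g$ vanishes on $\Sr$. The first claim follows from Proposition \ref{P:corner}. The second holds because (E2) is satisfied on every ball in $\Sr^\circ$.

(b) The measure $\eta$ vanishes on $O$, and $|\eta|\le|\mu|$. By Proposition \ref{P:corner}, (E1) implies (E2). By Proposition \ref{P:ucp}, $G\eta=G\nu-g$ vanishes on each component of $O$, and hence on $\overline O$. Since $\nu$ is carried by $\overline O$, Lemma \ref{L:bal}(i) gives
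\begin{equation}\label{sub}
G\nu=P_{\tau_{\overline O}}G\nu=P_{\tau_{\overline O}}\,g\le v .
\end{equation}
Clearly (1) implies (2). If (2) holds, then $P_\tau g\le P_\tau G\nu\le G\nu$ for every $\tau$, which gives (1).

If (1) holds, then $\overline O\subset\Sr$, and $\nu=\nu^*$ by Lemma \ref{L:test}(iii). Thus $O\subset U$, which gives (3). Also, $\mu^-=\nu^*=\nu=0$ on $\Sr^\circ\setminus\overline O$.

To see that (3) implies (1), we adapt the comparison argument of \cite{Pes} and \cite[Theorem 2.5]{CCMS}. The function $w=v-G\nu=G(\nu^*-\nu)$ is non-negative by (\ref{sub}), and it vanishes on $O\cap\Sr$. On $\Sr^\circ$ we have $\nu^*-\nu=\mu^--\nu\ge0$. Suppose that $w(x)=0$ at a point $x$ of an open box $B\subset\Sr^\circ$. Lemma \ref{L:bal}(ii), applied at the time $1\wedge\tau_{\CI\setminus B}$, gives
\[
0\ge\e_x\big[e^{-\Lambda_1}w(X_1);\ \tau_{\CI\setminus B}>1\big].
\]
The right side is the integral of $w$ against a product of strictly positive densities on $B$, so $w=0$ on $B$. The zero set of $w$ is therefore open and closed in $\Sr^\circ$. It follows that $w=0$ on $U$, and so on $\overline U$. By (3) and Lemma \ref{L:bal}(i),
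\[
v=P_{\tau_{\overline U}}\,v=P_{\tau_{\overline U}}G\nu\le G\nu .
\]

(c) Here $U=\Sr^\circ$ and $\overline U=\Sr$, so (3) holds. The open set $\Sr^\circ\setminus\overline O$ is $\mu^-$-null and hence empty.
\end{proof}

For Theorem \ref{T2} we need some elementary geometry. A \emph{mirror image} is obtained by changing the signs of some coordinates of type V or VI. Upper sets are invariant under these reflections.

\begin{lem}\label{L:geom}
If $E$ is an upper set, then so are $E^\circ$ and $\overline E$, and $\partial E$ is Lebesgue-null. If no coordinate has type V, then $E\subset\overline{E^\circ}$. If $O$ and $O'$ are non-empty open upper sets, then the components of $O$ are mirror images of one another, and each of them meets $O'$.
\end{lem}

\begin{proof}
Let $x\preceq x'$. A small perturbation of either point can be matched by a small perturbation of the other that preserves the relation: copy it, up to sign, in the coordinates where $\rho_i(x_i)=\rho_i(x_i')$. Hence $E^\circ$ and $\overline E$ are upper sets.

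If $x\in\overline E$ and $x\prec x'$, then $x'\in E^\circ$. Without type V such points $x'$ exist arbitrarily close to $x$, so $E\subset\overline{E^\circ}$. In a region where the coordinates of types V and VI have fixed non-zero signs, the same observation shows that each line in a suitable diagonal direction meets $\partial E$ at most once. By Fubini's theorem, $\partial E$ is null.

Let $H$ be the set where all coordinates of type VI are non-negative. For $x,x'\in H$, define $x''_i$ to be $x_i\vee x_i'$ for types III and VI, $x_i\wedge x_i'$ for type IV and $0$ for type V. The segment from $x$ to $x''$ lies in $H$ and consists of points $y\succeq x$, and likewise for $x'$. Therefore $O\cap H$ is connected and meets $O'$. Since $O$ is the union of the mirror images of $O\cap H$, the last claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Put $u=v-g$. By the strong Markov property,
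\[
u(x)=\sup_\tau\e_x\int_0^\tau e^{-\Lambda_t}f(X_t)\,dt .
\]
If $A$ is a continuous, adapted, non-decreasing process with $A_0=0$, then for every $\tau$
\begin{equation}\label{kill}
\e_x\int_0^\tau e^{-\Lambda_t-A_t}f(X_t)\,dt=\int_0^\infty e^{-c}\,\e_x\int_0^{\tau\wedge\zeta_c}e^{-\Lambda_t}f(X_t)\,dt\,dc\le u(x),
\end{equation}
where $\zeta_c=\inf\{t\mid A_t\ge c\}$.

Let $x\preceq x'$, and couple copies $X$ and $X'$ started from these points as follows. Independently for each $i$, run the two $i$-th coordinates independently until their values of $\rho_i$ agree, and keep them equal, or opposite, afterwards. Both copies are strong Markov in the joint filtration, and $X_t\preceq X'_t$ for all $t$. Hence $A=\Lambda'-\Lambda$ is non-decreasing and $f(X'_t)\le f(X_t)$. Applying (\ref{kill}) to the optimal time for $X'$ gives $u(x')\le u(x)$. Thus $\Sr=\{u=0\}$ is an upper set.

By Lemma \ref{L:geom}, $\partial\Sr$ is null. Proposition \ref{P:exist} then gives $\nu^*=-\ind_{\Sr^\circ}fm=-\ind_\Sr fm$ and $f\le0$ a.e.\ on $\Sr^\circ$. Since $g>0$ somewhere, $\nu^*\ne0$. Hence $\Sr^\circ\in\U$.

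(a) Suppose that (\ref{ball}) holds. The candidate $(O,\ind_O\mu^-)$ has $\eta=\ind_{\CI\setminus O}fm$, and $G\eta$ is invariant under the reflections. By Lemma \ref{L:geom}, every component of $O$ satisfies (E2), and every component of $\Sr^\circ$ meets $O$. So condition (3) of Theorem \ref{T1}(b) holds. It follows that $\tau_{\overline O}$ is optimal, that $O\subset\Sr^\circ$ and that $\mu^-(\Sr^\circ\setminus\overline O)=0$. Since $f<0$ a.e.\ on $\Sr^\circ$, we obtain $\overline O=\overline{\Sr^\circ}$. Conversely, if $\overline O=\overline{\Sr^\circ}$, then $O\subset\Sr$ and $\Sr\setminus O$ is null. The integral in (\ref{ball}) is then $u(x)$, which vanishes on $O$.

(b) Here $\overline{\Sr^\circ}=\Sr$. If (\ref{q}) holds, Proposition \ref{P:corner} gives (\ref{ball}) on any ball outside $Q_z$, and (a) applies. If $\overline O=\Sr$, then $\Cr\subset Q_z$ and (\ref{q}) is Theorem \ref{T1}(a). Finally, if $\Cr\subset Q_z$, we may take $O=\Sr^\circ$.

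(c) Let $u_i$ be the difference between value and payoff in the $i$-th one-factor problem. Its discount rate is at most $r$, so (\ref{kill}) for that problem gives
\[
u(x)\le\e_x\int_0^{\tau_\Sr}e^{-\Lambda_t}f_i(X^i_t)\,dt\le u_i(x_i).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
The form of $v$ follows from $v=G\nu^*$, $\nu^*(\Cr)=0$ and (\ref{green1}). From (\ref{green1}) we also obtain
\begin{equation}\label{der}
\Big(\frac{G\pi}{\psi}\Big)'_+(x)=-\frac{s'(x)}{\psi^2(x)}\int_{]\alpha,x]}\psi\,d\pi,\qquad
\Big(\frac{G\pi}{\phi}\Big)'_+(x)=\frac{s'(x)}{\phi^2(x)}\int_{]x,\beta[}\phi\,d\pi,
\end{equation}
with $]\alpha,x[$ and $[x,\beta[$ for left derivatives. Put $\eta^*=\mu+\nu^*$ and $u=G\eta^*\ge0$. Every $x\in\Sr$ minimises $u/\psi$, so
\begin{equation}\label{min}
\int_{]\alpha,x]}\psi\,d\eta^*\le0\le\int_{]\alpha,x[}\psi\,d\eta^*,\qquad x\in\Sr.
\end{equation}

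Suppose that $x\in\Sr$ lies in a positive interval, on which $\eta^*=\mu$. Then both integrals in (\ref{min}) vanish and $\mu(\{x\})=0$, so the interval extends to at least one side of $x$. On that side (\ref{der}) gives $u<0$, which is impossible. Thus $\Cr$ contains the positive intervals. Each component $V$ of $\Cr$ also meets a positive interval. Otherwise $\eta^*\le0$ on $V$, and Lemma \ref{L:bal}(ii) would give $u\le0$ there. Finally, $\Sr\ne\emptyset$ if $g>0$ somewhere. This establishes the shape of $\Cr$ in every case.

If $]\alpha,x[$ is a component of $\Cr$ and $x<\beta$, then (\ref{min}) implies (\ref{xpsi}), since $\eta^*=\mu$ on $]\alpha,x[$ and $\eta^*\ge\mu$. Two points $x<x'$ of one negative interval cannot both satisfy (\ref{xpsi}), because $\int_{]x,x'[}\psi\,d\mu<0$. The argument for (\ref{xphi}) is symmetric.

In Case VI, (\ref{der}) shows that $v/\phi$ is non-decreasing and that $g/\phi$ is strictly increasing on $E_r$. If $\overline x<\beta$, then
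\[
\lim_{x\uparrow\beta}\frac g\phi(x)>\frac g\phi(\overline x)=\frac v\phi(\overline x)\ge\sup_{E_l}\frac{g^+}\phi .
\]
If $\overline x=\beta$, then $v/\phi$ is constant on $\Cr$, with value $(g/\phi)(\underline x)$ or $0$, and this constant bounds the limit. This proves the first half of (\ref{cross}); the second is symmetric.

When both end points lie in $\CI$, (\ref{two}) is Theorem \ref{T1}(a) at the two corners. Conversely, any pair in $E_l\times E_r$ that satisfies (\ref{two}) defines a solution in the sense of Definition \ref{D:sol}, with $O$ the union of the two outer intervals. Both components of $\Sr^\circ$ meet $O$, so Theorem \ref{T1}(b) gives $\overline O=\Sr$.
\end{proof}

In practice only finitely many of the equations (\ref{q}) can be imposed, and only approximately. The next result justifies doing so.

\begin{cor}\label{C:conv}
In the setting of Theorem \ref{T2}(b), fix $z$ and a dense sequence $(\lambda^j)$ in $N$. Suppose that $O_n\in\U$, that $\CI\setminus O_n\subset Q_z$, and that $q(\lambda^j;O_n)\to0$ for each $j$. Then $\ind_{O_n}\to\ind_\Sr$ in $L^1_{\rm loc}$ and $-G(\ind_{O_n}fm)\to v$ pointwise.
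\end{cor}

\begin{proof}
From any subsequence, extract a further one along which $\ind_{O_n}$ converges at each point of a countable dense set $S$. Let $S_1\subset S$ be the set where the limit is $1$, and let $E=\{x\mid y\prec x\text{ for some }y\in S_1\}$. This is an open upper set with $S_1\subset\overline E$, and each of its points eventually belongs to $O_n$. If $x\notin\overline E$, there is a $y\in S\setminus\overline E$ with $x\prec y$, so eventually $x\notin O_n$.

Hence $\ind_{O_n}\to\ind_O$ a.e., where $O=(\overline E)^\circ$ belongs to $\U$ and contains $\CI\setminus Q_z$. By dominated convergence, $q(\lambda^j;O)=0$ for all $j$. The proof of Proposition \ref{P:corner} shows that $q(\lambda;O)/h_\lambda(z)$ is a Laplace transform, and so continuous on $N$. Therefore (\ref{q}) holds and $\overline O=\Sr$. Both claims now follow by dominated convergence.
\end{proof}

\begin{rem}
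Theorem \ref{T3} dispenses with the turning points and the non-atomicity assumed in \cite{J}. It replaces the crossing condition by the exact criterion (\ref{cross}), in which the inequalities have to be strict. We include it to show how the original theorem fits into ours. Its conclusions could also be extracted from the one-factor theory of \cite{DK,Day,LZ,CM}, and our claim to novelty concerns $d\ge2$.
\end{rem}

\begin{rem}
Independence of the factors and the additive form of $r$ are used in both Proposition \ref{P:ucp} and Proposition \ref{P:corner}. We make no claim about correlated factors.
\end{rem}

\section{Examples}\label{ex}

In all three examples the discount rate $r$ is constant, and we take $r_i=r/d$.

The first is a project that costs $K>0$ and then earns at the rate $H(X_t)$, so that
\[
g(x)=\e_x\int_0^\infty e^{-rt}H(X_t)\,dt-K,\qquad f=rK-H .
\]
The factors are any diffusions that satisfy Assumption \ref{A1}. Let $H$ be bounded, Borel and non-decreasing in each coordinate, with $H\ne rK$ a.e.; a step function is allowed. Suppose that each factor can make the project profitable by itself. By this we mean that $H(x)\ge H_i(x_i)$ for a bounded non-decreasing $H_i$, with $H_i\ne rK$ a.e., such that $\e_y\int_0^\infty e^{-rt}H_i(X^i_t)\,dt>K$ for some $y$.

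The problem and its one-factor versions are ordered, with every coordinate of type III. Each $\Cr_i$ is therefore bounded above, and $\Cr\subset Q_z$ for some $z$ by Theorem \ref{T2}(c). So (\ref{q}) has a solution, and it determines the investment region. For instance, for the mean-reverting factors $dX^i=-\gamma_iX^i\,dt+\sqrt{2\gamma_i}\,dW^i$ with $\gamma_i>0$, the equations read
\[
\int_\Cr\big(rK-H(y)\big)\prod_{i=1}^d\Big(\int_0^\infty t^{p_i-1}e^{-(t-y_i)^2/2}\,dt\Big)dy=0 .
\]
Here $\sum_i\gamma_ip_i=r$, and each $\gamma_ip_i$ is close to $r/d$.

The second example is the two-product problem of \cite{DF}. The factors are geometric Brownian motions with drifts $c_i<r$ and volatilities $\varsigma_i$, and $g(x)=x_1+x_2-K$. With $\delta_i=r-c_i$ we have $f=rK-\delta_1x_1-\delta_2x_2$. Assumption \ref{A3} holds because the potential of $(rK+\delta_1x_1+\delta_2x_2)m$ is $K+x_1+x_2$. Theorem \ref{T2}(c) applies with $f_i=rK-\delta_ix_i$. Hence $\Cr=\{x_2<F(x_1)\}$, where
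\[
\int_0^\infty x^{p_1-1}F(x)^{p_2}\Big(\frac{rK-\delta_1x}{p_2}-\frac{\delta_2F(x)}{p_2+1}\Big)dx=0
\]
for all $p_1,p_2>0$ such that the numbers $\frac12\varsigma_i^2p_i(p_i+1)-c_ip_i$ are close to $r/2$ and sum to $r$. Up to null sets, $F$ is the only solution that is bounded, non-increasing, zero for large $x$ and at least $(rK-\delta_1x)^+/\delta_2$. This is a single integral of elementary functions, whereas the equation in \cite[Theorem 5.11]{DF} involves a triple integral of transition densities.

The last example shows that, for $d\ge2$, no condition on the sign of $\Lop g$ alone can play the part that it plays in Case VI of Theorem \ref{T3}. A similar phenomenon is known for quadrature domains \cite{Sak}. Let $X$ be a standard Brownian motion, and let $f=1$ on the closed unit ball and $f=-1$ elsewhere. This problem is ordered, with every coordinate of type VI, and $g\to1/r$ at infinity. Apply Theorem \ref{T2}(c) with $f_i=1$ on $[-1,1]$ and $f_i=-1$ elsewhere. Together with rotational invariance, this shows that $\Cr$ is a ball of finite radius $R$. By (\ref{q}), $R>1$.

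Fix $x_0$ in the shell $\{1<|x|<R\}$, and a smooth function $\chi$ that has compact support in the shell and equals $1$ near $x_0$. Let $j_n$ be smooth probability densities with respect to $m$ whose supports shrink to $x_0$, and put $k_n=\chi\,G(j_nm)$. For large $n$ we have $\Lop k_n=-j_n+e_n$, where the $e_n$ are supported in the shell and are uniformly bounded. Choose $c>0$ with $c|e_n|\le\frac12$, and put $\tilde g=g+ck_n$.

Then $\tilde f=f+c\Lop k_n$ has the same sign as $f$ at every point. Also, $G(\ind_\Cr\tilde fm)=v-\tilde g$ vanishes outside $\Cr$. By Proposition \ref{P:corner}, the pair $(\Sr^\circ,\nu^*)$ of the original problem satisfies (E1) for the payoff $\tilde g$ at every corner. However, $k_n(x_0)\to\infty$ because $d\ge2$, so $\tilde g(x_0)>G\nu^*(x_0)$ for large $n$. This solution is therefore not optimal for $\tilde g$.

\appendix
\section{Proof of unique continuation}

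We use one-dimensional wave equations, with a separate time variable for each factor, to convert a potential into an ordinary harmonic function on a cube. The use of $\cos(t\sqrt A)$ and its finite speed of propagation to localise an operator is a well-known device \cite{CGT}. The Phragm\'en--Lindel\"of argument below is modelled on Bennewitz's proof of the local Borg--Marchenko theorem \cite{Ben}.

We first consider one factor and omit its index. Let $J$ be an open interval with compact closure in the state space, and let $A$ be the operator $-\Lop$ in $L^2(J,m)$ with Dirichlet boundary conditions. Since $s'$, $m'$ and $rm'$ are integrable on $J$, this is a regular self-adjoint Sturm--Liouville operator \cite{Ze}. It is positive and has form domain $H^1_0(J)$, with
\[
\langle Aa,k\rangle=\int_J\Big(\frac{a'k'}{s'}+rm'ak\Big)dy .
\]
The elements of its domain with compact support in $J$ are exactly those of $\T(J)$. We measure distances by $\ell(y,y')=\big|\int_y^{y'}\sqrt{s'm'}\,\big|$.

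\begin{lem}\label{L:wave}
\begin{enumerate}[(i)]
\item If $a\in\T(J)$, then $\cos(t\sqrt A)a$ vanishes at every point whose distance from the support of $a$ exceeds $|t|$.
\item Let $T>0$, and let $\omega\subset J'\subset J$ be non-empty open intervals with
\[
L:=\int_{J'}(s'+m')\,dy<T/\sqrt2 .
\]
Then the closed linear span of $\{\cos(t\sqrt A)a\mid a\in\T(\omega),\ |t|<T\}$ in $L^2(J,m)$ contains $L^2(J',m)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The function $U(t)=\cos(t\sqrt A)a$ is $C^2$ with values in $L^2(J,m)$ and $C^1$ with values in $H^1_0(J)$, and $U_{tt}=-AU$. Let $\delta(y)$ be the distance from $y$ to the support of $a$. Then $|\delta'|\le\sqrt{s'm'}\in L^2(J,dy)$, so multiplication by $e^{n\delta}$ preserves $H^1_0(J)$. Put
\[
E_n(t)=\int_Je^{n\delta}\Big(m'U_t^2+\frac{U_y^2}{s'}+rm'U^2\Big)dy .
\]
Testing the equation with $e^{n\delta}U_t$ gives
\[
|E_n'(t)|=\Big|2n\int_Je^{n\delta}\,\frac{\delta'U_yU_t}{s'}\,dy\Big|\le nE_n(t).
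\]
The number $E_n(0)$ does not depend on $n$. Hence $\int e^{n(\delta-|t|)}U(t)^2\,dm$ stays bounded as $n\to\infty$, which proves (i).

(ii) Let $F\in L^2(J,m)$ be orthogonal to the given family. We must show that $F=0$ on $J'$. By Lemma \ref{L:test}(i), $\cos(t\sqrt A)F=0$ on $\omega$ for $|t|<T$. In particular, $F=0$ on $\omega$. Fix $x_0\in\omega$. In what follows, $C$ denotes constants that do not depend on $\zeta\in\mathbb C$, and $\xi$ is a square root of $\zeta$ with $\operatorname{Re}\xi\ge0$.

We need two ODE estimates. If $(\zeta-\Lop)Z=F_1$ and $|\zeta|\ge1$, then $R=|\xi||Z|+|Z'|/s'$ satisfies
\[
|R'|\le\big(|\xi|(s'+m')+rm'\big)R+m'|F_1| .
\]
Gronwall's inequality gives
\begin{equation}\label{gron}
\sup_{J'}|Z|\le Ce^{L|\xi|}\big(|Z(x_0)|+|Z'(x_0)|+\|F_1\|_{L^1(J,m)}\big).
\end{equation}
Secondly,
\begin{equation}\label{cauchy}
|Z(x_0)|+|Z'(x_0)|\le C\big(\|Z\|_{L^2(\omega,m)}+\|\Lop Z\|_{L^2(\omega,m)}\big).
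\end{equation}
To see this, let $Z_0$ solve $\Lop Z_0=0$ with the same Cauchy data as $Z$ at $x_0$. By variation of constants, $\|Z-Z_0\|_{L^2(\omega,m)}\le C\|\Lop Z\|_{L^2(\omega,m)}$. All norms on the two-dimensional space of such $Z_0$ are equivalent, and (\ref{cauchy}) follows.

Let $V_\zeta$ solve $(\zeta-\Lop)V_\zeta=F$ with $V_\zeta(x_0)=V_\zeta'(x_0)=0$. It vanishes on $\omega$. By Picard iteration it is an entire function of $\zeta$ with values in $L^2(J',m)$, and by (\ref{gron}) its order is at most $\frac12$.

Now let $\zeta$ be purely imaginary with $|\zeta|\ge1$, so that $\operatorname{Re}\xi=|\xi|/\sqrt2$. By the spectral theorem,
\[
Y_\zeta:=(\zeta+A)^{-1}F=\frac1\xi\int_0^\infty e^{-\xi t}\cos(t\sqrt A)F\,dt .
\]
On $\omega$ the integrand vanishes for $t<T$. Therefore
\[
\|Y_\zeta\|_{L^2(J,m)}\le\frac{C}{|\zeta|},\qquad\|Y_\zeta\|_{L^2(\omega,m)}\le\frac C{|\zeta|}\,e^{-T|\xi|/\sqrt2}.
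\]
The difference $Z=Y_\zeta-V_\zeta$ satisfies $\Lop Z=\zeta Z$ on $J$ and equals $Y_\zeta$ on $\omega$. By (\ref{cauchy}) and (\ref{gron}),
\[
\sup_{J'}|Z|\le Ce^{(L-T/\sqrt2)|\xi|}.
\]
Hence $V_\zeta\to0$ in $L^2(J',m)$ as $\zeta\to\infty$ along the imaginary axis. By the Phragm\'en--Lindel\"of theorem in the two half-planes, an entire function of order less than one that is bounded on a line is bounded, and so constant. Thus $V_\zeta=0$ on $J'$, and $F=(\zeta-\Lop)V_\zeta=0$ there.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:ucp}]
Put $w=G\pi$, and let $O_0$ be the interior of $\{x\in O\mid w(x)=0\}$. This set is open and non-empty, so it suffices to show that every $x\in O\cap\overline{O_0}$ belongs to $O_0$.

Choose an open box $\prod_iJ_i\ni x$ with compact closure in $O$, and define $A_i$ and $\ell_i$ on $J_i$ as above. Choose $T>0$ so that, for each $i$, both ends of $J_i$ are at distance more than $2T$ from $x_i$. Then choose open intervals $J_i'$ with $x_i\in J_i'\subset J_i$ and $\int_{J_i'}(s_i'+m_i')\,dy<T/\sqrt2$. These have $\ell_i$-length less than $T$. Since $x\in\overline{O_0}$, the set $O_0\cap\prod_iJ_i'$ contains a non-empty open box $\prod_i\omega_i$.

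Take $a_i\in\T_i(\omega_i)$ and put $U_i(t)=\cos(t\sqrt{A_i})a_i$. By Lemma \ref{L:wave}(i), $U_i(t)\in\T_i(J_i)$ for $|t|<T$. On the cube $]-T,T[^d$ define the $C^2$ function
\[
\Phi(t_1,\dots,t_d)=\int w\;U_1(t_1)\otimes\dots\otimes U_d(t_d)\,dm .
\]
Since $\partial_t^2U_i=\Lop_iU_i$, Lemma \ref{L:test}(ii) and the assumption $|\pi|(O)=0$ give
\[
\Delta\Phi=\int w\,\Lop\Big(\bigotimes_iU_i(t_i)\Big)dm=-\int\bigotimes_iU_i(t_i)\,d\pi=0 .
\]
So $\Phi$ is harmonic in the classical sense, and hence real analytic. When all the $t_i$ are small, $U_i(t_i)$ is supported in $\omega_i$ by Lemma \ref{L:wave}(i), and then $\Phi=0$. Therefore $\Phi$ vanishes on the whole cube.

This holds for every choice of the $a_i$. By Lemma \ref{L:wave}(ii), $w$ is orthogonal to $k_1\otimes\dots\otimes k_d$ for all $k_i\in L^2(J_i',m_i)$. Thus $w=0$ on $\prod_iJ_i'$, and $x\in O_0$.
\end{proof}

\begin{thebibliography}{99}

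\bibitem{Ben} C.~Bennewitz. A proof of the local Borg--Marchenko theorem. \emph{Communications in Mathematical Physics}, 218:131--132, 2001.

\bibitem{BG} R.~M. Blumenthal and R.~K. Getoor. \emph{Markov Processes and Potential Theory}. Academic Press, 1968.

\bibitem{BS} A.~N. Borodin and P.~Salminen. \emph{Handbook of Brownian Motion: Facts and Formulae}. Birkh\"auser, 2002.

\bibitem{CGT} J.~Cheeger, M.~Gromov and M.~Taylor. Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. \emph{Journal of Differential Geometry}, 17:15--53, 1982.

\bibitem{CCMS} S.~Christensen, F.~Crocce, E.~Mordecki and P.~Salminen. On optimal stopping of multidimensional diffusions. \emph{Stochastic Processes and their Applications}, 129:2561--2581, 2019. Numbering as in arXiv:1611.00959.

\bibitem{CF} S.~Christensen and S.~Fischer. A new integral equation for Brownian stopping problems with finite time horizon. arXiv:2110.02655, 2021.

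\bibitem{CS} S.~Christensen and P.~Salminen. Riesz representation and optimal stopping with two case studies. arXiv:1309.2469, 2013.

\bibitem{CM} F.~Crocce and E.~Mordecki. An algorithm to solve optimal stopping problems for one-dimensional diffusions. arXiv:1909.10257, 2019.

\bibitem{DF} F.~Dammann and G.~Ferrari. On an irreversible investment problem with two-factor uncertainty. arXiv:2103.08258, 2021.

\bibitem{Day} S.~Dayanik. Optimal stopping of linear diffusions with random discounting. \emph{Mathematics of Operations Research}, 33:645--661, 2008.

\bibitem{DK} S.~Dayanik and I.~Karatzas. On the optimal stopping problem for one-dimensional diffusions. \emph{Stochastic Processes and their Applications}, 107:173--212, 2003.

\bibitem{DFF} T.~De Angelis, S.~Federico and G.~Ferrari. Optimal boundary surface for irreversible investment with stochastic costs. arXiv:1406.4297, 2014.

\bibitem{Gl} I.~L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the American Mathematical Society}, 3:170--174, 1952.

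\bibitem{IM} K.~It\^o and H.~P. McKean. \emph{Diffusion Processes and their Sample Paths}. Springer, 1974.

\bibitem{JN} S.~D. Jacka and D.~Norgilas. On the compensator in the Doob--Meyer decomposition of the Snell envelope. arXiv:1703.08413, 2017.

\bibitem{J} T.~C. Johnson. The solution of discretionary stopping problems with applications to the optimal timing of investment decisions. arXiv:1210.2617, 2012.

\bibitem{JZ} T.~C. Johnson and M.~Zervos. The solution to a second order linear ordinary differential equation with a non-homogeneous term that is a measure. \emph{Stochastics}, 79:363--382, 2007.

\bibitem{LZ} D.~Lamberton and M.~Zervos. On the optimal stopping of a one-dimensional diffusion. \emph{Electronic Journal of Probability}, 18, 2013.

\bibitem{Mol} S.~A. Molchanov. On Martin boundaries for the direct product of Markov chains. \emph{Theory of Probability and its Applications}, 12, 1967.

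\bibitem{Pes} G.~Peskir. On the American option problem. \emph{Mathematical Finance}, 15:169--181, 2005.

\bibitem{Pl} A.~Pli\'s. On non-uniqueness in Cauchy problem for an elliptic second order differential equation. \emph{Bulletin de l'Acad\'emie Polonaise des Sciences}, 11:95--100, 1963.

\bibitem{Sak} M.~Sakai. \emph{Quadrature Domains}. Lecture Notes in Mathematics 934. Springer, 1982.

\bibitem{Sal} P.~Salminen. Optimal stopping of one-dimensional diffusions. \emph{Mathematische Nachrichten}, 124:85--101, 1985.

\bibitem{Ze} A.~Zettl. \emph{Sturm--Liouville Theory}. American Mathematical Society, 2005.

\end{thebibliography}

\end{document}
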